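# The Effective Dimension of $L_1$-Norm Quantile Regression After Tuning

Claude

*Autonomous unpublished manuscript*

For a fixed regularization parameter, the divergence of $L_1$-norm quantile regression equals the number of interpolated observations. This article asks whether that count still measures the effective dimension when the parameter is chosen from the data. We allow any bounded design, and any noise with finite variance whose log-density has curvature bounded below. If the penalty weights are drawn uniformly from $[1,1+\delta]$, we prove that the count approximates the realized Stein covariance simultaneously at all vertex solutions with penalty level at least $\lambda_0>0$. The cost of this uniformity is logarithmic in the dimensions, the signal size, $1/\lambda_0$ and $1/\delta$. The randomization cannot be dropped. For median regression with Gaussian noise, we construct designs on which tuning the unweighted estimator by SIC or GACV makes the count underestimate the degrees of freedom by a constant multiple of $n$. The same construction shows that our bound has the right worst-case dependence on $\delta$, from polynomially to exponentially small values.

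**Key Words:** Degrees of freedom; LASSO; Model selection; Parametric linear programming; Smoothed analysis.

## 1. INTRODUCTION

Penalized quantile regression is usually fitted over a range of penalty levels, one of which is then selected from the data. Given predictors $x_i\in\mathbb R^p$ and responses $y_i$, $i=1,\dots,n$, we consider

$$\min_{\beta_0,\beta}\ \sum_{i=1}^n\rho_\tau(y_i-\beta_0-x_i^\top\beta)+\lambda\sum_{j=1}^p w_j|\beta_j|,\tag{1.1}$$

where $\rho_\tau(r)=r(\tau-1\{r<0\})$, $0<\tau<1$, is the check loss of Koenker and Bassett (1978). Unit weights $w_j$ give the $L_1$-norm quantile regression ($L_1$-norm QR) of Li and Zhu (2008). Write $\hat f$ for the vector of fitted values and $\mathcal E=\{i:\hat f_i=y_i\}$ for the *elbow*.

Li and Zhu studied the constrained form $\|\beta\|_1\le s$ with data in general position. Their Theorem 2 states that

$$\sum_{i=1}^n\frac{\partial\hat f_i}{\partial y_i}=|\mathcal E|,\tag{1.2}$$

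provided that $s$ is fixed and is not an *event point*, that is, a breakpoint of the solution path. On this basis they inserted $|\mathcal E|$ into the criteria of Koenker, Ng, and Portnoy (1994) and Yuan (2006):

$$\mathrm{SIC}=\ln\Big(\frac1n\sum_i\rho_\tau(y_i-\hat f_i)\Big)+\frac{\ln n}{2n}|\mathcal E|,\qquad \mathrm{GACV}=\frac{\sum_i\rho_\tau(y_i-\hat f_i)}{n-|\mathcal E|}.\tag{1.3}$$

Formula (1.2) does not cover the model that these criteria select. Both decrease between consecutive event points, so the search reduces to the very points that the theorem excludes. The selected fit can also jump as $y$ varies, and a pointwise divergence does not register jumps.

Most related work concerns least squares. Zou, Hastie, and Tibshirani (2007) and Tibshirani and Taylor (2012) obtained the degrees of freedom of the LASSO at a fixed penalty. Mikkelsen and Hansen (2018) described the contribution of jumps. Tibshirani and Rosset (2019) studied the excess degrees of freedom caused by tuning, which Cauchois, Ali, and Duchi (2021) bounded for finite families of linear smoothers. Bellec and Zhang (2021) computed the variance of the error in Stein's identity and applied it to selection among finitely many Lipschitz estimators. Miolane and Montanari (2021) obtained results uniform in $\lambda$ for the LASSO with independent Gaussian predictors. None of these results applies to the path of (1.1) on a fixed design. Its fits are discontinuous in $\lambda$, and they have no design-free Lipschitz constant in $y$.

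We establish the following for designs with $|x_{ij}|\le1$.

- Let the weights be uniform on $[1,1+\delta]$, and let the noise have finite variance and satisfy the smoothness condition (2.3). Then the path over $\lambda\ge\lambda_0$ has polynomial expected length (Theorem 1), and $|\mathcal E|$ estimates the effective dimension at all of its vertices at once (Theorem 2). This covers every rule for choosing among them. General position is not assumed.
- For $\tau=1/2$ and Gaussian noise, there are designs on which SIC and GACV attain the order of our error bound. With unit weights their bias can be of order $n$ (Theorem 3).

A small example shows where the bias comes from. Fit a common median to two independent standard normal observations. Either observation is a solution. Always taking the larger one gives one degree of freedom, and so does always taking the smaller. Taking the one of larger absolute value still interpolates one point, but gives $1+2/\pi$ degrees of freedom. A long solution path can offer many such choices, in every combination, through the single parameter $\lambda$.

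Section 2 bounds the length of the path, and Section 3 derives the result on the effective dimension. Section 4 gives the lower bound, and Section 5 is a summary. All proofs are in the Appendix.

## 2. THE SOLUTION PATH

### 2.1 PROBLEM SETUP

Throughout, $|x_{ij}|\le 1$. Let $X_j$ be the $j$th column of the design, $e_i$ the $i$th unit vector, $r_i$ the $i$th residual, and $\mathcal V=\{j\ge1:\beta_j\ne0\}$. A coefficient vector solves (1.1) exactly when some $\theta\in\mathbb R^n$ satisfies

$$\theta_i=\tau-1\{r_i<0\}\ \ (i\notin\mathcal E),\qquad \sum_i\theta_i=0,\qquad X_j^\top\theta=\lambda w_j\operatorname{sign}(\beta_j)\ \ (j\in\mathcal V),\tag{2.1}$$

$$\tau-1\le\theta_i\le\tau\ \ (i\in\mathcal E),\qquad |X_j^\top\theta|\le\lambda w_j\ \ (j\notin\mathcal V).\tag{2.2}$$

By linear programming duality, a $\theta$ that certifies one solution certifies all of them. In particular, no residual and no $\beta_j$ with $j\ge1$ takes opposite signs at two solutions of the same problem.

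Let $Z_{\mathcal E,\mathcal V}$ be the matrix with rows $(1,(x_{ij})_{j\in\mathcal V})$, $i\in\mathcal E$. We call a solution *basic* if this matrix is square and nonsingular. A basic solution is determined by the $p+1$ independent equations $r_i=0$ ($i\in\mathcal E$) and $\beta_j=0$ ($j\notin\mathcal V$), which we call its *defining equations*. In general position, these are the solutions at the event points of Li and Zhu.

A *pattern* $B$ is a pair $(\mathcal E,\mathcal V)$ with $Z_{\mathcal E,\mathcal V}$ nonsingular, together with signs for $\beta_{\mathcal V}$ and $r_{\mathcal E^c}$. Given a pattern, each $y$ has a unique expansion

$$y=\Big(\beta_0\mathbf 1+\sum_{j\in\mathcal V}\beta_jX_j\Big)+\sum_{i\notin\mathcal E}r_ie_i .$$

Denote the term in parentheses by $P_By$. The map $P_B$ is an oblique projection of rank $|\mathcal E|$. Let $C_B$ be the open cone on which the $n-1$ coordinates $\beta_{\mathcal V},r_{\mathcal E^c}$ have the prescribed signs.

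Equations (2.1) determine $\theta$ from $B$ and $\lambda w$ alone. Call $B$ *admissible* if this $\theta$ satisfies (2.2) for some $\lambda\ge\lambda_0$, where $\lambda_0>0$ is fixed. Admissibility does not depend on $y$. The number of basic solutions on the path over $[\lambda_0,\infty)$ is therefore

$$N(y)=\sum_{B\text{ admissible}}1\{y\in C_B\}\ \le\ 2^{n+p}.$$

**Lemma 1.** *(a) For $y$ outside a finite union of proper subspaces, and for all positive $\lambda$ and $w$, the solution set is a polytope whose vertices are the basic solutions.*

*(b) For almost every $w$, the following holds for all $\lambda$ and $y$. If some basic solution has $|\mathcal V|\ge2$, then the solution set is a point or a segment, and some observation is interpolated by every solution.*

### 2.2 LENGTH OF THE PATH

We assume that $y$ has a density $e^{-U}$ on $\mathbb R^n$, where $U$ is differentiable and

$$U(y+a)\le U(y)+\nabla U(y)^\top a+\frac{\|a\|^2}{2\sigma^2}\qquad\text{for all }y,a.\tag{2.3}$$

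This holds for the sum of $N(0,\sigma^2I)$ and any independent random vector. It thus allows correlated normal errors and contaminated normal errors. With a suitable $\sigma$ it also holds for independent logistic or Student errors.

By *random weights* we mean that $w_1,\dots,w_p$ are independent, uniform on $[1,1+\delta]$ with $0<\delta\le1$, and independent of $y$. Randomized penalty weights were used for a different purpose by Meinshausen and Bühlmann (2010).

The weights limit the number of long steps on the path, and the noise limits the proportion of short ones.

**Lemma 2.** *Fix $y$ and $b>0$. Let $J_b$ be the number of $\lambda\ge\lambda_0$ at which there are two solutions with $\|\beta-\beta'\|_\infty\ge b$. With random weights,*
$$\mathrm E\,J_b\le\frac{16p\|y\|_1^2}{b^2\delta\lambda_0^2}.$$

**Lemma 3.** *Fix $w$ and assume (2.3). Call a basic solution thin if one of $|\beta_j|$, $j\in\mathcal V$, or $|r_i|$, $i\notin\mathcal E$, is at most $c_0=\sigma/(16n^{3/2}\sqrt{n+p})$. The expected number of thin solutions on the path is at most $\frac12\mathrm EN+1$.*

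**Theorem 1.** *Under (2.3) and with random weights,*
$$\mathrm EN(y)\le4pn^2+2^{16}n^4p^3(n+p)\frac{\mathrm E\|y\|^2}{\sigma^2\delta\lambda_0^2}.$$

No condition number of the design appears. We have not optimized the exponents, because only the logarithm of the bound is used below.

Theorem 1 is a smoothed analysis in the sense of Spielman and Teng (2004). Li and Singer (2018) gave one for the least squares LASSO by perturbing every entry of the design. Closer to our argument are Kelner and Spielman (2006) and Bach et al. (2025), who combine a perturbed right-hand side with a random objective. Lemma 3 follows their idea that a random right-hand side makes small slacks rare. Lemma 2 is an isolation argument in the spirit of Mulmuley, Vazirani, and Vazirani (1987) and Gamarnik, Shah, and Wei (2012). Here only the $p$ penalty weights are perturbed, and the loss and the data are left unchanged.

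## 3. EFFECTIVE DIMENSION

Fix $\mu\in\mathbb R^n$, for instance the mean of $y$. For a basic solution with fitted vector $f$ and elbow $\mathcal E$, define

$$D=\nabla U(y)^\top(f-\mu),\qquad R=|\mathcal E|+\frac{\|f-\mu\|^2}{2\sigma^2}.$$

We call $D$ the *realized Stein covariance*. If $y\sim N(\mu,\sigma^2I)$, then for any square-integrable fit, continuous or not,

$$\mathrm ED=\sum_i\operatorname{cov}(\hat f_i,y_i)/\sigma^2=\mathrm{df}(\hat f).$$

The statistical use of (1.2) rests on the identity $\mathrm ED=\mathrm E|\mathcal E|$, obtained at a fixed parameter by the integration by parts of Stein (1981). We replace integration by parts with a change of variables on each cone $C_B$. It combines the equivariance of regression quantiles (Koenker and Bassett 1978) with a Jacobian formula of the kind studied by Ramer (1974).

**Lemma 4.** *Let $y$ have density $e^{-U}$. For every pattern $B$ and every $t<1$,*
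$$\mathrm E\Big[1\{y\in C_B\}\,(1-t)^{|\mathcal E|}\,e^{U(y)-U(y-t(P_By-\mu))}\Big]=\Pr(y-t\mu\in C_B).$$

Summed over admissible patterns, the right side is an expected path length, which Theorem 1 controls. This gives the main result.

**Theorem 2.** *Assume $|x_{ij}|\le1$, condition (2.3), $\mathrm E\|y\|^2<\infty$, and random weights. Put*
$$L=\ln\Big(8pn^2+2^{18}n^4p^3(n+p)\frac{\mathrm E\|y\|^2+\|\mu\|^2}{\sigma^2\delta\lambda_0^2}\Big).$$

*(a) Fix $0<t\le1/2$ and $0<\eta<1$. With probability at least $1-\eta$ over $(y,w)$, every basic solution at every $\lambda\ge\lambda_0$ satisfies*
$$\big|D-|\mathcal E|\big|\le tR+\frac{L+\ln(1/\eta)}{t}.\tag{3.1}$$

*(b) Let any measurable rule, possibly randomized, select a basic solution with $\lambda\ge\lambda_0$. The selected solution satisfies*
$$\mathrm E\big|D-|\mathcal E|\big|\le2\sqrt{L\,\mathrm ER}+2L.\tag{3.2}$$
*In particular, if $y\sim N(\mu,\sigma^2I)$, the right side bounds $\big|\mathrm{df}(\hat f)-\mathrm E|\mathcal E|\big|$ for the tuned fit $\hat f$.*

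Part (b) applies to SIC, GACV and cross-validation alike. If $p$, $1/\delta$, $1/\lambda_0$ and $(\mathrm E\|y\|^2+\|\mu\|^2)/\sigma^2$ are polynomial in $n$, then $L=O(\ln n)$. Under Gaussian noise, $\mathrm{df}(\hat f)/\mathrm E|\mathcal E|\to1$ whenever $L\,\mathrm ER=o\{(\mathrm E|\mathcal E|)^2\}$.

The theorem also bears on the unweighted estimator, since (1.1) is the unweighted problem with columns $X_j/w_j$. By Markov's inequality, for all but a fraction $\sqrt\eta$ of these rescalings of any given design, (3.1) holds along the path with probability at least $1-\sqrt\eta$. The rescaling may be as slight as $\delta=n^{-10}$.

## 4. A MATCHING LOWER BOUND

We now show that the perturbation is needed. Exponentially long paths are known for the support vector machine (Gärtner, Jaggi, and Maria 2012) and the LASSO (Mairal and Yu 2012), and our construction uses the folding idea of Klee and Minty (1972). What must be added is that the path survives noise of unit size and that the criteria (1.3) select a biased fit from it.

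**Theorem 3.** *There are absolute constants $K_0,c,C>0$ with the following property. Let $m\ge2$ and $K\ge K_0$ be integers, and put $n=8mK+2m+5$, $\tau=1/2$ and $\delta=n^{-5}16^{-m}$. There exist a design with $p<n$ and $|x_{ij}|\le1$, and a vector $\mu$ in its column space with $\|\mu\|\le2n^3$, for which the following holds.*

*Let $y\sim N(\mu,I)$ and fix any $w\in[1,1+\delta]^p$. Let $\hat f$ minimize SIC or GACV over the basic solutions for which $\lambda$ is an odd multiple of $2^{-m-4}$ exceeding $1/8$. For any measurable way of breaking ties,*
$$\mathrm E\|\hat f-\mu\|^2\le Cn,\qquad \mathrm{df}(\hat f)-\mathrm E|\mathcal E|\ge c\sqrt{mn}.$$

Taking $K=K_0$ and unit weights gives a bias of order $n$ for the ordinary $L_1$-norm QR, in a correctly specified linear model.

Now take random weights, $\lambda_0=1/8$ and any $m\ge\ln n$. Then $\mathrm ER=O(n)$, and both $L$ and $\ln(1/\delta)$ are of order $m$. The upper bound (3.2) and the lower bound of Theorem 3 are both of order $\sqrt{n\ln(1/\delta)}$. Thus (3.2) is attained up to a constant, for $\ln(1/\delta)$ ranging from order $\ln n$ to order $n$.

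## 5. SUMMARY

The divergence formula of Li and Zhu (2008) justifies the elbow count at a parameter fixed in advance. We have extended that justification to all vertex solutions with $\lambda\ge\lambda_0$ simultaneously, under (2.3) and a slight randomization of the penalty weights. Without the randomization the extension is false, and it fails for the two criteria with which the count is normally used.

The scope has some limits. Condition (2.3) excludes double exponential errors. The error bound involves the risk of the selected fit, so it is not an oracle inequality. The designs in Theorem 3 are built for the purpose and are not meant to be typical.

## A. APPENDIX: PROOFS

### A.1 PROOF OF LEMMA 1

(a) The objective is convex, piecewise linear and coercive, so the solution set is a polytope. Exclude every $y$ for which some subvector $y_I$ lies in the range of a matrix $Z_{I,\mathcal V}$ with dependent rows. For the remaining $y$, the matrix $Z_{\mathcal E,\mathcal V}$ of any solution has independent rows.

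If its columns are dependent, a small move in either direction along a null vector preserves all zeros and signs. The objective is affine along this move, hence constant, and the solution is not a vertex. So every vertex is basic.

Conversely, suppose a basic solution is the midpoint of two solutions. These cannot have opposite signs in any residual or penalized coefficient. Both therefore satisfy its defining equations, and they coincide with it.

(b) Fix a pattern with $|\mathcal V|\ge2$, so that $|\mathcal E|\ge3$, and put $v=\lambda w$. By (2.1), the map $v_{\mathcal V}\mapsto\theta_{\mathcal E}$ is an affine bijection onto a hyperplane $\{\sum_{i\in\mathcal E}\theta_i=\text{constant}\}$. Each slack in (2.2) is thus an affine function of $v$.

Slacks belonging to two different indices have linearly independent gradients. For two elbow indices this follows from $|\mathcal E|\ge3$. In the other cases it follows because, for $j\notin\mathcal V$, the variable $v_j$ occurs only in the slacks of index $j$.

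Two such slacks therefore vanish together only on an affine subspace of codimension two. The ray through $w$ meets that subspace only if $w$ lies in its linear span, which is a null set. Discard these finitely many null sets. Then at each $\lambda$, at most one index gives equality in (2.2). By complementary slackness, every solution satisfies the defining equations for all the other indices. The solution set lies on a line, and at least $|\mathcal E|-1$ observations are interpolated throughout it. □

### A.2 PROOF OF LEMMA 2

Let $Y=\|y\|_1$, which we may assume positive. Let $Q_v$ be the objective with penalty $\sum_jv_j|\beta_j|$. Comparison with the zero fit shows that its minimizers satisfy $\sum_jv_j|\beta_j|\le Y$.

Let $m_j(v)$ be the largest value of $|\beta_j|$ among the minimizers. Then $0\le m_j(v)\le Y/v_j$. Adding the optimality inequalities at two values of $v_j$ shows that $m_j$ is nonincreasing in $v_j$.

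Consider a cell $[\lambda,\lambda+h)$ with $\lambda\ge\lambda_0$, and put
$$v=\lambda w,\qquad g=hY/\lambda,\qquad a=4g/b.$$
For small $h$ we have $a\le\lambda/2$ in every cell. Suppose that some $\lambda^*$ in the cell is counted by $J_b$. Its two solutions have no opposite signs, so they can be labeled to give $|\beta_j|\ge|\beta'_j|+b$ for some $j$. If $\beta^v$ minimizes $Q_v$, then
$$Q_v(\beta)\le Q_{\lambda^*w}(\beta)\le Q_{\lambda^*w}(\beta^v)\le\min Q_v+g,$$
and the same holds for $\beta'$.

Any minimizer $\beta^+$ at $v-ae_j$ satisfies $Q_v(\beta^+)-a|\beta_j^+|\le Q_v(\beta)-a|\beta_j|$. Hence $|\beta_j^+|\ge|\beta_j|-g/a$. In the same way, any minimizer $\beta^-$ at $v+ae_j$ has $|\beta_j^-|\le|\beta'_j|+g/a$. Therefore
$$m_j(v-ae_j)-m_j(v+ae_j)\ge b/2.\tag{A.1}$$

The left side of (A.1) is always nonnegative. Integrate it over $v_j$, which is uniform on an interval of length $\lambda\delta$. The two integrals cancel except near the endpoints, so the mean is at most
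$$\frac{2a}{\lambda\delta}\cdot\frac{Y}{\lambda-a}\le\frac{4aY}{\lambda^2\delta}.$$
By Markov's inequality and a union bound over $j$, the cell contains a point counted by $J_b$ with probability at most $32phY^2/(b^2\lambda^3\delta)$.

Sum over $\lambda=\lambda_0,\lambda_0+h,\dots$ and let $h\to0$. Fatou's lemma and $\int_{\lambda_0}^\infty\lambda^{-3}d\lambda=1/(2\lambda_0^2)$ give the result. □

### A.3 PROOF OF LEMMA 3

Since $\int e^{-U(y-a)}dy=1$, condition (2.3) gives $\mathrm E\exp(\nabla U(y)^\top a)\le\exp(\|a\|^2/2\sigma^2)$. Put $\kappa=2\sqrt{n+p}$. Let $\mathcal T$ be the set of $y$ such that
$$\nabla U(y)^\top d\le\kappa\sqrt n/\sigma\qquad\text{for all } d\in\{\pm X_j,\pm e_i\}.$$
These directions have norm at most $\sqrt n$. The Chernoff bound gives $\Pr(\mathcal T^c)\le2(n+p)e^{-2(n+p)}$. As $N\le2^{n+p}$, we obtain $\mathrm E[N1_{\mathcal T^c}]\le1$.

For $y\in\mathcal T$, any such $d$, and $0\le u\le4nc_0=\sigma/(2\kappa\sqrt n)$, condition (2.3) yields
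$$U(y+ud)-U(y)\le\frac12+\frac1{8\kappa^2}<\ln2.\tag{A.2}$$

Fix a pattern $B$, and let $\xi$ be one of its coordinates $|\beta_j|$ or $|r_i|$. On $C_B$, translation by $ud$, for the appropriate $d=\pm X_j$ or $\pm e_i$, raises $\xi$ by $u$ and fixes the other coordinates.

Let $S=\{y\in C_B\cap\mathcal T:\xi\le c_0\}$. The sets $S+kc_0d$, $k=0,\dots,4n-1$, are disjoint subsets of $C_B$. By (A.2), each has probability at least $\Pr(S)/2$. Hence $\Pr(S)\le\Pr(C_B)/(2n)$. Summing over the $n-1$ coordinates and over admissible patterns completes the proof. □

### A.4 PROOF OF THEOREM 1

Take $y$ and $w$ outside the null sets of Lemma 1, and put $b=c_0/(2p)$. At most $n+p\binom n2\le pn^2$ basic solutions have $|\mathcal V|\le1$.

Consider any other basic solution $\beta$ on the path. By (2.1), it can be optimal only for $\lambda\le n$. Let $\lambda^+\ge\lambda_0$ be the largest value at which it is optimal. There are finitely many basic solutions, so some other one, $\beta'$, is optimal along a sequence decreasing to $\lambda^+$, and hence at $\lambda^+$. By Lemma 1, the solution set there is the segment joining $\beta$ and $\beta'$, and it contains no further basic solution.

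The case $\|\beta-\beta'\|_\infty\ge b$ thus accounts for at most $2J_b$ solutions. In the opposite case, the common interpolated observation gives $|\beta_0-\beta_0'|\le pb$. All residuals and coefficients of the two solutions then differ by at most $2pb=c_0$. Some defining equation of $\beta'$ fails at $\beta$, so $\beta$ is thin.

Lemma 3 now gives
$$\mathrm EN\le pn^2+2\,\mathrm EJ_b+\tfrac12\mathrm EN+1.$$
Since $\mathrm EN$ is finite, $\mathrm EN\le4pn^2+4\,\mathrm EJ_b$. Apply Lemma 2 with $b^{-2}=2^{10}p^2n^3(n+p)/\sigma^2$ and $\|y\|_1^2\le n\|y\|^2$. □

### A.5 PROOF OF LEMMA 4

The map $y\mapsto z=y-tP_By$ multiplies the $|\mathcal E|$ coordinates $(\beta_0,\beta_{\mathcal V})$ by $1-t$ and fixes the residuals. It maps $C_B$ bijectively onto itself, with determinant $(1-t)^{|\mathcal E|}$. The expectation therefore equals $\int_{C_B}e^{-U(z+t\mu)}dz=\Pr(y-t\mu\in C_B)$. □

### A.6 PROOF OF THEOREM 2

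For $|t|\le1/2$ we have $\ln(1-t)\ge-t-t^2$. Together with (2.3), this gives
$$(1-t)^{|\mathcal E|}e^{U(y)-U(y-t(f-\mu))}\ge\exp\{t(D-|\mathcal E|)-t^2R\}.$$
Condition on $w$, apply Lemma 4 with $t$ and with $-t$, and sum over admissible patterns. Averaging over $w$, we get for $0<t\le1/2$
$$\mathrm E\max\exp\big\{t\big|D-|\mathcal E|\big|-t^2R\big\}\le\mathrm EN(y-t\mu)+\mathrm EN(y+t\mu)\le e^L,\tag{A.3}$$
where the maximum runs over the basic solutions on the path. The last step is Theorem 1. It applies because $y\pm t\mu$ satisfies (2.3) and has second moment at most $2\mathrm E\|y\|^2+2\|\mu\|^2$.

Part (a) follows from (A.3) by Markov's inequality.

For (b) we use the standard exponential-moment bound on selection bias (see, e.g., Russo and Zou 2016). First, $\mathrm ER<\infty$, since every solution has $\|y-f\|_1\le\|y\|_1/\min(\tau,1-\tau)$. Jensen's inequality in (A.3) then gives
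$$\mathrm E\big|D-|\mathcal E|\big|\le t\,\mathrm ER+L/t.$$
Take $t=\min(1/2,\sqrt{L/\mathrm ER})$. □

### A.7 PROOF OF THEOREM 3

By increasing $K_0$, we may assume that $n$ exceeds any given absolute constant. Double the objective and put $\nu=2\lambda$. The loss becomes $\sum_i|r_i|$, and the multipliers $\theta_i$ range over $[-1,1]$.

**Step 1: The design.** Put $n_1=2+m+4mK$, so that $n=2n_1+1$. The rows consist of:

- two rows labeled $a$ and $c$;
- rows $1,\dots,m$;
- a pair of rows for each $(j,l)$ with $j\le m$ and $l\le2K$, with indicator vector $\mathbf 1_{jl}$;
- a set $\mathcal G$ of $n_1+1$ rows, one of which is labeled $o$.

Let $\gamma_j=n^{-4}8^{-j}$. Let $s_l=1$ for $l\le K$ and $s_l=-1$ otherwise. The columns are
$$\begin{aligned}
A&=e_a/2,\\
F_1&=e_1-\gamma_1(8A-3e_c),\\
F_j^\pm&=e_j\pm(e_{j-1}-A)/4-\gamma_je_c &&(2\le j\le m),\\
H_{jl}&=A+s_l(e_j-A)+\mathbf 1_{jl}/8 &&(j\le m,\ l\le2K),\\
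G_i&=A+e_i-e_o &&(i\in\mathcal G\setminus\{o\}).
\end{aligned}$$
All entries lie in $[-1,1]$, each column has $L_1$-norm at most 3, and $p=2m+2mK+n_1\le n-2$.

Set $\mu_a=n^3$, $\mu_c=2\sqrt n$ and $\mu_o=-n_1n^2$. Let $\mu$ equal $n^2$ on rows $1,\dots,m$ and on $\mathcal G\setminus\{o\}$, and zero on the pairs. The column space contains $e_a$. From $F_j^+-F_j^-$ it contains $e_1,\dots,e_{m-1}$, and hence also $e_c$, $e_m$ and each $e_i-e_o$. So it contains $\mu$.

Write $y=\mu+\varepsilon$, and let $\beta_0$ be the average of $y$ over $\mathcal G$, which is also the average of $\varepsilon$ there. The event
$$\Omega=\{\|\varepsilon\|_\infty\le\sqrt n,\ |\beta_0|\le1\}$$
fails with probability at most $4ne^{-n/4}$. Steps 3 to 5 take place on $\Omega$. We ignore the null event of ties among $\beta_0$ and the responses in the pairs.

**Step 2: Sign sequences.** Define
$$\phi_1=8\nu-3,\qquad \phi_j=1-2|\phi_{j-1}|\quad(2\le j\le m).$$
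The $2^m$ grid values of $\lambda$ in $(1/8,1/4)$ correspond to the odd multiples $\phi_1$ of $2^{-m}$ in $(-1,1)$. For them, $\phi_j$ is an odd multiple of $2^{j-1-m}$ in $(-1,1)$. Thus $|\phi_j|\ge2^{-m}$ and $|\phi_m|=1/2$.

Since $|\phi_{j-1}|=(1-\phi_j)/2$, the signs of $\phi_1,\dots,\phi_m$ determine $\phi_1$. Each of the $2^m$ sign sequences therefore occurs exactly once. We shall also use $\nu=1/2$, where every $|\phi_j|=1$.

**Step 3: A candidate solution.** Fix one of these values of $\nu$ and take $\beta_0$ as the intercept. Give $G_i$ the coefficient $y_i-\beta_0>0$. This interpolates all of $\mathcal G$.

Let $y^-<y^+$ be the responses of the pair $(j,l)$. Fit both by
$$f_{jl}=\begin{cases}\max(\beta_0,y^+)&\text{if }s_l\phi_j>0,\\ \max(\beta_0,y^-)&\text{if }s_l\phi_j<0.\end{cases}\tag{A.4}$$
The coefficient of $H_{jl}$ is then $h_{jl}=8(f_{jl}-\beta_0)\in[0,10\sqrt n]$.

Give a coefficient $b_1$ to $F_1$. For $j\ge2$, give $b_j$ to the column $F_j^\pm$ whose sign is that of $\phi_{j-1}$, and zero to the other. Rows $1,\dots,m$ are interpolated if
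$$b_j=y_j-\beta_0-\sum_ls_lh_{jl}-\operatorname{sign}(\phi_j)\,b_{j+1}/4,\qquad b_{m+1}=0.$$
The first three terms on the right sum to $n^2+O(n^{3/2})$. Backward induction gives $n^2/2\le b_j\le3n^2/2$.

The fitted value of row $c$ is within $n^{-2}$ of $\beta_0$, so its residual is positive. The terms used so far contribute at most $n_1n^2/2+3mn^2/16+o(n^3)$ to row $a$. They leave a residual of at least $n^3/2$ there, which we remove by giving $A$ a positive coefficient.

**Step 4: Optimality.** First let all weights equal one. Put
$$\theta_a=2\nu,\qquad\theta_c=1,\qquad\theta_j=\nu+\gamma_j\phi_j.$$
Then
$$A^\top\theta=F_1^\top\theta=\nu,\qquad (F_j^\pm)^\top\theta=\nu-2\gamma_j(|\phi_{j-1}|\mp\phi_{j-1}).$$

For the pair $(j,l)$ put $\zeta=8s_l\gamma_j\phi_j$, so that $H_{jl}^\top\theta=\nu+(\zeta+\mathbf 1_{jl}^\top\theta)/8$. On a row that is not interpolated, let $\theta$ be the sign of the residual.

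- If $h_{jl}>0$, give the interpolated row the multiplier $\operatorname{sign}(\zeta)-\zeta$. Then $H_{jl}^\top\theta=\nu$.
- If $h_{jl}=0$, then either $\mathbf 1_{jl}^\top\theta=-2$, or $\mathbf 1_{jl}^\top\theta=0$ and $\zeta<0$. In both cases $|H_{jl}^\top\theta|<\nu$.

On $\mathcal G$, let $\theta$ be the constant that makes $\sum_i\theta_i=0$. Its absolute value is at most $n_1/(n_1+1)$, and $G_i^\top\theta=\nu$.

This verifies (2.1). Each inequality in (2.2) holds with margin at least $n^{-4}16^{-m}$, except that $\theta_a=1$ when $\nu=1/2$.

Now let the weights differ from one by at most $\delta$. Solve (2.1) again, treating in order row $a$, rows $1,\dots,m$, the pairs, and $\mathcal G$. The multipliers in these four groups move by at most $\delta$, $\delta$, $20\delta$ and $22\delta$. Every slack moves by at most $67\delta$, which is less than the margin.

At each grid value in $(1/8,1/4)$, the candidate is therefore optimal, with strict inequalities in (2.2). By complementary slackness, any solution interpolates the same rows and uses no other columns. These conditions determine $\beta_0$, because every column sums to zero on $\mathcal G$. They then determine the other coefficients as in Step 3. So the solution is unique.

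Finally, apply the same argument with $\nu=1/2$ and weights $w/w_A$, where $w_A$ is the weight of column $A$. This is the original problem at $\lambda=1/(4w_A)\le1/4$, and here $\theta_a=1$. Setting the coefficient of $A$ to zero preserves optimality and makes the loss at least $n^3/2$. A solution at a larger $\lambda$ cannot have a smaller loss. Hence every solution with $\lambda>1/4$ has loss at least $n^3/2$.

**Step 5: The selected fit.** The loss on a pair is the same for both choices in (A.4). The losses of the $2^m$ candidates are thus within $n^{-2}$ of a common value, which lies in $[2,n^{3/2}]$.

Every basic solution has $|\mathcal E|\le p+1<n$. It follows from (1.3) that both criteria prefer these candidates to any basic solution with $\lambda>1/4$. Among the candidates, the ratio of two losses is less than $1+1/n$. Both criteria therefore select a candidate with the smallest elbow.

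Let $k_j(\pm)$ be the number of interpolated rows in the pairs $(j,1),\dots,(j,2K)$ when $\phi_j$ has sign $\pm$. The rest of the elbow is the same for all candidates. By Step 2, the selected sign of $\phi_j$ minimizes $k_j$ for each $j$ separately.

**Step 6: The bias.** The contribution of these pairs to $D-|\mathcal E|$ is
$$Z_j(\pm)=\sum_l\big[f_{jl}\,\mathbf 1_{jl}^\top\varepsilon-1\{f_{jl}>\beta_0\}\big].$$
Use (A.4) to define $Z_j$ and $k_j$ outside $\Omega$ as well. Condition on $\beta_0=b$, which is independent of the pairs. For a fixed sign, $f_{jl}$ is a Lipschitz function of its pair, and its two partial derivatives sum to $1\{f_{jl}>b\}$. By Stein's lemma, each summand of $Z_j(\pm)$ has mean zero.

Put $W=Z_j(+)-Z_j(-)$ and $T=k_j(+)-k_j(-)$. For any sign that minimizes $k_j$,
$$Z_j\ge\tfrac12\{Z_j(+)+Z_j(-)\}-\tfrac12W\operatorname{sign}(T)-\tfrac12|W|1\{T=0\}.\tag{A.5}$$
We have $(W,T)=\sum_ls_l(u_l,I_l)$, where the $(u_l,I_l)$ are independent copies of
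$$I=1\{y^-<b<y^+\},\qquad u=\{\max(b,y^+)-\max(b,y^-)\}(y^++y^-)-I.$$
Since $\mathrm Eu=0$, and $u=0$ when $y^+<b$,
$$\operatorname{cov}(u,I)=-\mathrm E\big[(y^+-y^-)(y^++y^-)1\{y^->b\}\big].$$

This covariance is negative. Indeed, $y^++y^-$ is a centered normal variable independent of $y^+-y^-$, and $y^->b$ is the event that it exceeds $2b+(y^+-y^-)$.

Because $\sum_ls_l=0$, the vector $(W,T)/\sqrt{2K}$ is centered, with the covariance matrix of $(u,I)$. On $|b|\le1$ this matrix is continuous in $b$, $\operatorname{var}(I)$ is positive, and the fourth moments of $(u,I)$ are bounded. Apply Lyapunov's central limit theorem and uniform integrability along any convergent sequence of values of $b$. As $K\to\infty$, uniformly in $|b|\le1$,
$$\frac{\mathrm E[W\operatorname{sign}(T)]}{\sqrt{2K}}\to\sqrt{\frac2\pi}\,\frac{\operatorname{cov}(u,I)}{\sqrt{\operatorname{var}(I)}}<0,\qquad\frac{\mathrm E[|W|1\{T=0\}]}{\sqrt{2K}}\to0.$$
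So for $K\ge K_0$ and $|b|\le1$, the right side of (A.5) has conditional mean at least $c_1\sqrt K$, where $c_1>0$ is absolute.

On $\Omega$, the selected fit satisfies
$$D-|\mathcal E|=\sum_{i\in\{a,1,\dots,m\}\cup\mathcal G}(\varepsilon_i^2-1)+\varepsilon_c(\beta_0-\mu_c)+\sum_jZ_j+O(n^{-1}).$$
The first two terms have unconditional mean zero. Since $\|y-\hat f\|_1\le\|y\|_1$ always holds, all the quantities above, and also $\|\hat f-\mu\|^2$, have second moments polynomial in $n$. By the Cauchy–Schwarz inequality, their expectations over $\Omega^c$ or any subset of it are $o(1)$. Summing (A.5) over $j$ gives
$$\mathrm{df}(\hat f)-\mathrm E|\mathcal E|\ge c_1m\sqrt K-o(1)\ge c\sqrt{mn}.$$

It remains to bound the risk. On $\Omega$, the error $\hat f_i-\mu_i$ equals $\varepsilon_i$ on rows $a,1,\dots,m$ and on $\mathcal G$. It is $O(\sqrt n)$ on row $c$. On a pair, $f_{jl}^2\le1+(y^-)^2+(y^+)^2$. Hence $\mathrm E\|\hat f-\mu\|^2\le Cn$. □
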